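# A SHORT PROOF OF RUPP'S SUFFICIENCY THEOREM, WITH A CORRECTION TO ITS EXISTENCE CLAUSE

Claude

*Autonomous unpublished manuscript*

Rupp's sufficiency theorem for a function of integrals asserts that extremals persist under perturbation and that they furnish strict strong minima. We prove the minimizing property, under his hypotheses, for every extremal with transversality that is near the given one in position and slope. The proof consists of one Taylor expansion and one weak limit. The existence clause is false as printed when the multiplier parameter is nontrivial. We prove it when one of the second variations is nondegenerate, and show that this is automatic when the parameter is absent or the second variations generate a convex cone. The clause on convex functions is proved for convexity on the range of the comparison arcs; local convexity does not suffice.

**1. Introduction.** Rupp [9, Theorems 2.1 and 2.2] gave sufficient conditions for a strong minimum in a variable end point problem depending on a parameter. He used the indirect method of McShane [8] and Hestenes [7]. His proof requires a theorem of Lindeberg type, Hestenes' lemmas on almost uniformly convergent variations, separate limit computations over moving intervals, and an embedding theorem for the Hamiltonian system.

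The present proof is also indirect, but uses none of these. We put all arcs on one interval and measure an increment by the $L_1$ norm of its derivative. In this norm everything except the Weierstrass $E$-term has a second order Taylor expansion. That one expansion shows both that a competing increment tends to zero and that its $E$-term is of second order. The steep part of the increment is then negligible, and the rest, after normalization, has a weak limit in $L_2$. The perturbed extremals are fixed points of a Newton map.

Two devices in this argument are borrowed. The domination of several $E$-functions by one is due to Hestenes [6]. The splitting of an increment into a small and a large part, at a level determined by its $L_1$ norm, comes from the decomposition principle of optimal control; see Bonnans and Osmolovskii [2] and Bonnans, Dupuis, and Pfeiffer [1], who treat bounded controls. For multiple integrals, Grabovsky and Mengesha [5] and Campos Cordero [3] use deeper decompositions together with Young measures. No result of these papers, or of [9], is assumed below.

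The problem is as follows. Let $\mathfrak D$ be a metric space with metric $d$, let $\mathfrak D^*$ be a compact metric space, and let $\mathfrak R$ be an open set of points $(b,t,x,\dot x,z)$ in $\mathbb R^{r+1+2n}\times\mathfrak D$. An arc $x\colon b,x(t),z$ is *$z$-admissible* if $x(t)$ is absolutely continuous on $[T^1(b,z),T^2(b,z)]$, almost all its elements lie in $\mathfrak R$,
$$x(T^j(b,z))=X^j(b,z),\qquad j=1,2,$$
and the quantities
$$I(x,y)=g(b,z,y)+\int_{T^1}^{T^2}f(b,t,x,\dot x,z,y)\,dt,\qquad G_y(x)=G(I(x,y),z,y)$$
are defined for all $y\in\mathfrak D^*$. Here $f$, $g$, $I$ have values in $\mathbb R^{m+1}$, and $G$ is real.

Integers $N,R$ are given with $0\le r-R\le n-N$. Only $\hat x=(x^1,\dots,x^N)$, and not the rest of $x$, occurs in $f$. We write $\hat b=(b^1,\dots,b^R)$. The other components of $b$ occur only as the last $r-R$ components of $X^2$. With arcs continued as constants beyond their intervals, put
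$$\rho(x,x^*)=|\hat b-\hat b^*|+\sup_t|\hat x(t)-\hat x^*(t)|.$$
An arc is *smooth* if $\dot x$ is continuous. For smooth arcs put
$$\rho_1(x,x^*)=|b-b^*|+\max|\dot x(t)-\dot x^*(t^*)|,$$
where $t$ and $t^*$ divide their respective intervals in the same ratio.

**2. The sufficiency theorem.** Fix a smooth admissible arc $x_0\colon b_0,x_0(t),z_0$ with $T^1<T^2$. Near the values belonging to $x_0$ and $\mathfrak D^*$ we assume the following.

- The functions $T^j,X^j,g$ have two derivatives in $b$, and $G$ has two derivatives in $I$.
- The functions $f,f_b,f_x,f_{\dot x}$ have first derivatives in $(b,t,x,\dot x)$.
- All these functions and derivatives are continuous in all their arguments.

Thus $f_{tt}$ need not exist. If $T^1,T^2$ are constants, no $t$-derivatives are assumed at all; this is the case of [9, Theorem 2.2].

A smooth admissible arc is *stationary for $y$* if, with $\lambda=G_I(I(x,y),z,y)$, it satisfies the Euler equations and the transversality condition
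$$\lambda\cdot f_{\dot x}=\int_{T^1}^t\lambda\cdot f_x\,dt+\text{const},\tag{2.1}$$
$$\lambda\cdot\Big\{g_b+\big[(f-f_{\dot x}\dot x)T^j_b+f_{\dot x}X^j_b\big]_{j=1}^{j=2}+\int_{T^1}^{T^2}f_b\,dt\Big\}=0.\tag{2.2}$$
It is *stationary* if this holds for every $y$. The multiplier of $x_0$ is denoted by $\lambda_0=\lambda_0(y)$.

An *admissible variation* is a pair $(\beta,\eta)$, with $\beta\in\mathbb R^r$, $\eta$ absolutely continuous and $\dot\eta\in L_2$, such that $\eta(T^j)=dX^j-\dot x_0(T^j)\,dT^j$. Differentials are taken at $b_0$ in the direction $\beta$. With $\varphi=\lambda_0\cdot f$, the second variation along $x_0$ is
$$
\begin{aligned}
G_y''={}&\lambda_0\cdot d^2g+\int_{T^1}^{T^2}2\omega\,dt+G_{II}(dI,dI)\\
&+\big[(\varphi-\varphi_{\dot x}\dot x)\,d^2T^j+\varphi_{\dot x}\,d^2X^j+(\varphi_t-\varphi_x\dot x)(dT^j)^2+2(\varphi_x\,dX^j+\varphi_b\beta)\,dT^j\big]_{j=1}^{j=2}.
\end{aligned}
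$$
Here $2\omega$ is the second differential of $\varphi$ in $(b,x,\dot x)$ in the direction $(\beta,\eta,\dot\eta)$, and
$$dI=dg+[f\,dT^j]_{j=1}^{j=2}+\int_{T^1}^{T^2}(f_b\beta+f_x\eta+f_{\dot x}\dot\eta)\,dt.$$
We call $G''_y$ *nondegenerate* if its bilinear form has null space zero.

Let $L(p)=(1+|p|^2)^{1/2}-1$. For a function $h$ of the slope, let $E_h(p,p^*)=h(p^*)-h(p)-h_p(p)(p^*-p)$. Rupp's conditions are these.

(2.3) The arc $x_0$ is stationary, and an arc stationary for one $y$ is stationary for all $y$.

(2.4) Each nonzero admissible variation makes $G_y''$ positive for some $y$.

(2.5) There is $\tau>0$ such that, for every $y$,
$$\lambda\cdot E_f(b,t,x,\dot x,\dot x^*,z,y)\ge\tau E_L(\dot x,\dot x^*)$$
whenever $(\hat b,t,\hat x,\dot x,z,\lambda)$ is in a certain neighborhood of the values along $x_0,\lambda_0$, and $(b,t,x,\dot x^*,z)\in\mathfrak R$.

As in [9, §4], the neighborhood in (2.5) leaves free the variables which do not occur in $f$.

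THEOREM 2.1. *Let (2.3), (2.4), and (2.5) hold. There are $\varepsilon,\varepsilon^*>0$ with the following properties.*

*(a) Let $d(z,z_0)<\varepsilon$, and let $x_z$ be a stationary $z$-admissible arc with $\rho_1(x_z,x_0)<\varepsilon$. If $x\ne x_z$ is $z$-admissible, $\rho(x,x_0)<\varepsilon$, and $|I(x,y)-I(x_0,y)|<\varepsilon^*$ for all $y$, then*
$$G_y(x)>G_y(x_z)\quad\text{for some }y\in\mathfrak D^*.$$
*One may take $\varepsilon^*=\infty$ if, for all $y$ and all $z$ near $z_0$, the function $G(\cdot,z,y)$ is convex on a convex set containing the values $I(x,y)$ of the $z$-admissible arcs in a fixed $\rho$-neighborhood of $x_0$.*

*(b) If some $G_y''$ is nondegenerate, there is $\delta\in(0,\varepsilon)$ such that an arc $x_z$ as in (a), with $\rho(x_z,x_0)<\varepsilon$, exists whenever $d(z,z_0)<\delta$.*

*(c) Some $G_y''$ is nondegenerate whenever the positive multiples of the forms $G_y''$ make up a convex cone. This includes the case in which $\mathfrak D^*$ is a point.*

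Parts (a) and (b) together give the conclusion of Rupp's two theorems. The hypothesis of (b) also holds when one $y$ serves for all variations in (2.4). Parts (b) and (c) are proved in §5, and part (a), independently, in §6.

**3. Two examples.** Theorem 2.1 is more restrictive than the printed statement in two places. In both places the printed statement fails.

First, (2.3)–(2.5) alone do not give perturbed extremals. Take $n=N=2$, no constants $b$, $\mathfrak D=\mathbb R$, $z_0=0$, and $\mathfrak D^*=\{1,2\}$. Let $x(0)=x(\pi)=0$ and
$$G_y(x)=I(x,y)=\int_0^\pi\Big\{\tfrac12|\dot x|^2-\tfrac12(x^y)^2+\tfrac13(x^y)^3+z^2x^y\Big\}dt,$$
where $x^y$ is the $y$th coordinate. The Euler equations for $y$ make the other coordinate vanish, and give $\ddot x^y+x^y=(x^y)^2+z^2$. Multiplying by $\sin t$ and integrating, we find
$$\int_0^\pi\{(x^y)^2+z^2\}\sin t\,dt=0.$$
For either $y$ the only solution is therefore $x=0$, $z=0$, so (2.3) holds with $x_0=0$. Condition (2.4) holds because
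$$G_1''+G_2''=\int_0^\pi(2|\dot\eta|^2-|\eta|^2)\,dt\ge\int_0^\pi|\dot\eta|^2dt.$$
Condition (2.5) holds because $E_f=\frac12|\dot x^*-\dot x|^2\ge E_L$. Yet for $z\neq0$ no extremal meets the end conditions.

The gap is in the proof of [9, Theorem 5.2]. Supposing a certain matrix singular for every $y$, that proof obtains for each $y$ a nonzero variation on which $G_y''$ vanishes. Since the variation depends on $y$, this does not contradict (2.4).

Second, convexity of $G$ merely near $I(x_0)$ does not permit $\varepsilon^*=\infty$. Take $x(0)=x(1)=0$, $x_0=0$, $I=\int_0^1\dot x^2dt$, and $G=I+I^2-I^4$. Conditions (2.3)–(2.5) hold and $G$ is convex near $0$, but arbitrarily small sawtooth arcs with slopes $\pm2$ make $G$ negative. The convexity stated in (a) is the kind used in [9, §8].

**4. The expansion of the integrals.** The constants $b^{R+1},\dots,b^r$ only name free end values. We discard them, write $b$ for $\hat b$, and replace the corresponding components of $X^2$ by zero. The second end condition becomes $x(T^2)-X^2\in V$, where $V$ is spanned by the last $r-R$ coordinate vectors. For $0\le s\le1$ put
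$$t=(1-s)T^1+sT^2,\qquad x(t)=(1-s)X^1+sX^2+u(s),\qquad u(s)=\int_0^sv.$$
For given $z$, an arc satisfying the end conditions is now a point $\xi=(b,v)$ of the linear space
$$\Big\{(b,v)\in\mathbb R^R\times L_1:\ \int_0^1v\in V\Big\}.$$
Let $\mathfrak B$ be the subspace with $v\in L_2$, with its usual inner product $\langle\ ,\ \rangle$. Let $\mathfrak C$ be the subspace with $v$ continuous, normed by $\|\xi\|=\max(|b|,\|v\|_\infty)$. It is dense in the other two spaces.

The arc $x_0$ is a point $\xi_0=(b_0,v_0)$ of $\mathfrak C$. Suppose $z\to z_0$. Then $\rho(x,x_0)\to0$ if and only if $b\to b_0$ and $\hat u\to\hat u_0$ uniformly. Likewise $\rho_1(x,x_0)\to0$ if and only if $\xi\to\xi_0$ in $\mathfrak C$.

Fix $y$. We usually omit $y$ and $z$, and integrals without limits are over $[0,1]$. With $\ell=T^2-T^1$ we have $\dot x=(X^2-X^1+v)/\ell$ and
$$I(\xi)=g(b)+\int F(s,b,u,v),\qquad F=\ell f(b,t,x,\dot x).$$
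Near $\xi_0$ the functions $F,F_u,F_v$ have continuous derivatives in $(b,u,v)$. By Schwarz's theorem, $F_b$ has continuous derivatives in $(u,v)$. For an increment $\gamma=(\beta,w)$ we write
$$\zeta(s)=\int_0^sw,\qquad I'(\xi)\gamma=I_b\beta+\int(F_u\zeta+F_vw),$$
$$E(s,b,u,v;w)=F(s,b,u,v+w)-F(s,b,u,v)-F_v(s,b,u,v)w.$$
We note that
$$\tfrac13\min(|w|,|w|^2)\le L(w)\le\min(|w|,|w|^2).\tag{4.1}$$

LEMMA 4.1. *There is $c>0$ such that*
$$\lambda\cdot E\ge c|E|+cL(w)\tag{4.2}$$
*whenever $(b,\hat u,v,z,\lambda)$ is close enough to $(b_0,\hat u_0(s),v_0(s),z_0,\lambda_0)$ and $(s,b,u,v+w,z)$ comes from an element of $\mathfrak R$. The matrix $P(s)=\lambda_0\cdot F_{vv}$ along $\xi_0$ is positive definite.*

For bounded $p$ we have $E_L(p,p+h)\ge c_1\min(|h|,|h|^2)$. This follows for $|h|\le1$ from the positive definite Hessian of $L$, and then for $|h|>1$ from convexity in $h$. Now $E=\ell E_f$, and the two slopes differ by $w/\ell$. Apply (2.5) with the multiplier $\lambda-c_2E/|E|$, where $c_2>0$ is small and fixed, or with $\lambda$ itself if $E=0$. This gives (4.2). Letting $w\to0$ gives the last statement.

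The next lemma is the classical first variation formula in the present coordinates. It is verified in §7.

LEMMA 4.2. *For $(\xi,z)$ near $(\xi_0,z_0)$ in $\mathfrak C\times\mathfrak D$, the arc $\xi=(b,v)$ is stationary for $y$ if and only if $G_I\cdot I'(\xi)=0$. For such arcs $I_{bb}(b^*,v,z)$ exists for $b^*$ near $b_0$, and tends to $I_{bb}(b_0,v_0,z_0)$ as $(b^*,\xi,z)\to(b_0,\xi_0,z_0)$.*

With all coefficients taken at $\xi_0,z_0$, define
$$B(\gamma)=\tfrac12I_{bb}(\beta,\beta)+\int\big\{F_{ub}(\zeta,\beta)+\tfrac12F_{uu}(\zeta,\zeta)+F_{vb}(w,\beta)+F_{vu}(w,\zeta)\big\}.$$
We use two measures of the size of $\gamma$:
$$\sigma=|\beta|+\|w\|_1,\qquad \mu=|\beta|+\|\hat\zeta\|_\infty\le\sigma.$$
Since $F$ involves $u$ only through $\hat u$, we have $B(\gamma)=O(\mu\sigma)$.

LEMMA 4.3. *Let $\xi=(b,v)$ be stationary and $\xi+\gamma$ admissible, for the same $z$. As $z\to z_0$, $\|\xi-\xi_0\|\to0$, and $\mu\to0$,*
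$$I(\xi+\gamma)-I(\xi)=I'(\xi)\gamma+B(\gamma)+\int E+o(\mu\sigma),\tag{4.3}$$
*where $E=E(s,b+\beta,u+\zeta,v;w)$.*

Indeed the left side, less $\int E$, is exactly
$$I(b+\beta,v)-I(b,v)+\int\!\!\int_0^1F_u(s,b+\beta,u+\theta\zeta,v)\zeta\,d\theta\,ds+\int F_v(s,b+\beta,u+\zeta,v)w.$$
Expand the first difference to second order, using Lemma 4.2. Expand $F_u$ and $F_v$ to first order in $(\beta,\hat\zeta)$, with uniform error $o(\mu)$. This proves (4.3).

Finally put
$$K_y(\gamma)=\lambda_0\cdot B(\gamma)+\tfrac12G_{II}\big(I'(\xi_0)\gamma,I'(\xi_0)\gamma\big),\qquad Q_y(\gamma)=\int P(w,w)+2K_y(\gamma).$$
The quadratic form $K_y$ is bounded on all of $\mathbb R^R\times L_1$. It is also continuous along weakly convergent sequences in $\mathbb R^R\times L_2$, because $\zeta$ then converges uniformly and no term of $B$ contains $w$ twice. By (4.3) and Taylor's theorem for $E$ and $G$, we have at $z_0$
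$$G_y(\xi_0+\gamma)-G_y(\xi_0)=\tfrac12Q_y(\gamma)+o(\|\gamma\|^2),\qquad\gamma\in\mathfrak C.\tag{4.4}$$
Thus $Q_y$ is the second variation in the new coordinates. The formal statement, also verified in §7, is as follows.

LEMMA 4.4. *A linear isomorphism of the admissible variations onto $\mathfrak B$, independent of $y$, carries $G_y''$ into $Q_y$.*

**5. The perturbed extremals.** Let $\Pi$ be the orthogonal projection of $L_2$ onto the functions with mean in $V$; it subtracts a constant in $V^\perp$. The gradient of $G_y$ with respect to $\langle\ ,\ \rangle$ is
$$\Gamma(\xi,z)=\Big(\lambda\cdot I_b,\ \Pi\Big(\lambda\cdot F_v+\int_s^1\lambda\cdot F_u\Big)\Big)\in\mathfrak C,\qquad\lambda=G_I(I(\xi),z,y).$$
Near $(\xi_0,z_0)$ in $\mathfrak C\times\mathfrak D$, both $\Gamma$ and its derivative in $v$ are continuous. By Lemma 4.2, $\Gamma(b,v_0,z_0)$ is differentiable in $b$. Hence $\Gamma(\cdot,z_0)$ has a Fréchet derivative $H_y$ at $\xi_0$. The form $\langle H_y\cdot,\cdot\rangle$ is symmetric, being a second derivative, and by (4.4) it is the bilinear form of $Q_y$.

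The map $(\beta,w)\mapsto(\beta,\Pi Pw)$ is an automorphism of $\mathfrak C$. Indeed $\Pi Pw=h$ means that $w=P^{-1}(h+\kappa)$ with $\kappa\in V^\perp$, and the condition $\int w\in V$ determines $\kappa$ because $\int P^{-1}$ is positive definite. The operator $H_y$ differs from this map by terms of finite rank and terms containing an indefinite integral. These are compact by Arzelà's theorem. So $H_y$ is a Fredholm operator of index zero.

A null vector of $Q_y$ in $\mathfrak B$ has $Pw$ continuous, by the lemma of du Bois-Reymond, and so lies in $\mathfrak C$. Thus the null space of $Q_y$ is $\ker H_y$.

To prove (b), choose $y$ with $H_y$ invertible, and put
$$\Psi_z(\xi)=\xi-H_y^{-1}\Gamma(\xi,z).$$
The map $\Psi_{z_0}$ fixes $\xi_0$ and has derivative zero there. Hence for every small $a>0$ there is $\delta>0$ such that
$$\|\partial_v\Psi_z(b,v)\|\le\tfrac12,\qquad\|\Psi_z(b,v_0)-\xi_0\|\le\tfrac12a$$
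when $\|(b,v)-\xi_0\|\le a$ and $d(z,z_0)<\delta$. Then $\Psi_z$ maps this ball into itself. For each $b$, its second component is a contraction in $v$, with a fixed point $v(b)$ continuous in $b$. By Brouwer's theorem, the first component of $\Psi_z(b,v(b))$ equals $b$ for some $b$.

At this point $\Gamma=0$, so the arc is stationary by Lemma 4.2 and (2.3). For small $a$ and $\delta$ it is admissible, and within $\varepsilon$ of $x_0$ in both $\rho$ and $\rho_1$. This proves (b).

For (c) we adapt an argument familiar for spaces of matrices of bounded rank; compare Flanders [4]. Choose $y$ so that $\nu=\dim\ker H_y$ is least, and suppose $0\ne\gamma\in\ker H_y$. By (2.4) there is $y'$ with $Q_{y'}(\gamma)>0$. The hyperplane $M=\{\gamma^*\in\mathfrak C:Q_{y'}(\gamma,\gamma^*)=0\}$ omits $\gamma$. By symmetry it contains $\ker(H_y+\theta H_{y'})$ for every $\theta>0$.

Let $M_1$ be a closed complement of $M\cap\ker H_y$ in $M$. It has codimension $\nu-1$ in $M$. The Fredholm operator $H_y$ is bounded below on $M_1$, and so is $H_y+\theta H_{y'}$ for small $\theta$. The kernel of the latter therefore has dimension at most $\nu-1$. But by hypothesis this operator is a positive multiple of some $H_{y''}$, contrary to the choice of $y$. This proves (c).

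**6. The proof of Theorem 2.1(a).** Suppose that (a) fails for $\varepsilon=1/q$, $q=1,2,\dots$, with $\varepsilon^*=1/q$, or with $\varepsilon^*=\infty$ in the convex case. Omitting the index $q$, we obtain parameters $z\to z_0$, stationary arcs $\xi\to\xi_0$ in $\mathfrak C$, and admissible arcs $\xi+\gamma$ such that
$$\gamma\ne0,\qquad\mu\to0,\qquad G_y(\xi+\gamma)\le G_y(\xi)\quad\text{for all }y.\tag{6.1}$$

Fix any $y$; no estimate below needs to be uniform in $y$. Let $\lambda\to\lambda_0$ be the multiplier of $\xi$, let $\Delta I$ be the left side of (4.3), and put $e=\int\lambda\cdot E$. By Lemma 4.1,
$$e\ge c\int|E|+c\int L(w).\tag{6.2}$$
Since $\lambda\cdot I'(\xi)=0$, the expansion (4.3) gives
$$\lambda\cdot\Delta I=e+\lambda_0\cdot B(\gamma)+o(\mu\sigma).\tag{6.3}$$

*The increment tends to zero.* We have $\lambda\cdot\Delta I\le o(1)$. For either $\Delta I\to0$, or $G$ is convex and (6.1) gives $\lambda\cdot\Delta I\le0$. Also $\|w\|_1\le1+\int L(w)\le1+e/c$. So (6.3) yields
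$$e\le o(1)+O(\mu\sigma)=o(1)(1+e),$$
whence $e\to0$. By Jensen's inequality $L(\|w\|_1)\le e/c$, and so $\sigma\to0$.

*The $E$-term is of second order.* By (4.3) and (6.2),
$$\Delta I=I'(\xi_0)\gamma+o(\sigma)+O(e)\to0.$$
Taylor's theorem for $G$, with (6.1) and (6.3), now gives
$$0\ge e+K_y(\gamma)+o(\sigma^2)+O(e\sigma+e^2).$$
The last term is $o(e)$, and $K_y(\gamma)=O(\sigma^2)$. Therefore
$$e=O(\sigma^2),\qquad e+K_y(\gamma)\le o(\sigma^2).\tag{6.4}$$

*The steep part is negligible.* Let $S=\{s:|w(s)|\le\sqrt\sigma\}$. Let $\psi=w/\sigma$ on $S$, and $\psi=0$ elsewhere. By (4.1), (6.2), and (6.4),
$$\int_S|w|^2+\sqrt\sigma\int_{[0,1]\setminus S}|w|\le3\int L(w)=O(\sigma^2).$$
Thus $\psi$ is bounded in $L_2$, and $\|w/\sigma-\psi\|_1=O(\sqrt\sigma)$. In particular
$$|\beta/\sigma|+\|\psi\|_1\to1.\tag{6.5}$$
Along a subsequence, $(\beta/\sigma,\psi)$ converges weakly in $\mathbb R^R\times L_2$ to some $\gamma_*=(\beta_*,w_*)$. Since $\int w\in V$, we have $\gamma_*\in\mathfrak B$. Neither $\psi$ nor the subsequence depends on $y$.

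*Passage to the limit.* For each $y$, the two continuity properties of $K_y$ give $K_y(\gamma)/\sigma^2\to K_y(\gamma_*)$. On $S$, Taylor's theorem gives $\lambda\cdot E=\frac12P(w,w)+o(|w|^2)$ uniformly. Off $S$ we have $\lambda\cdot E\ge0$. Hence $2e/\sigma^2\ge\int P(\psi,\psi)-o(1)$, and (6.4) becomes
$$0\ge2K_y(\gamma_*)+\limsup\int P(\psi,\psi)=Q_y(\gamma_*)+\limsup\int P(\psi-w_*,\psi-w_*).$$
So $Q_y(\gamma_*)\le0$ for every $y$, and $\gamma_*=0$ by (2.4). Since $P$ is positive definite, the same inequality then shows that $\psi\to0$ in $L_2$. Together with $\beta/\sigma\to0$, this contradicts (6.5), and (a) is proved.

**7. Auxiliary lemmas.** It remains to match the classical formulas of §2 with the coordinates of §4, without using $f_{tt}$. Regard $t,x,\dot x$ as functions of $(s,b)$ for fixed $v$, and put $k=x_b-\dot x\,t_b$. Primes on functions of $s$ denote derivatives in $s$.

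*Proof of Lemma 4.2.* Let $\lambda=G_I$. By the lemma of du Bois-Reymond, $\lambda\cdot I'(\xi)$ vanishes on the increments $(0,w)$ if and only if (2.1) holds and $\lambda\cdot f_{\dot x}\perp V$ at $T^2$. The latter condition is the part of (2.2) belonging to the discarded constants. Assume these conditions.

Suppose first that the end times are not constants. By Lemma 4.1 the matrix $\lambda\cdot f_{\dot x\dot x}$ is invertible. The implicit function theorem, applied to (2.1), shows that $x$ is of class $C^2$ and
$$\lambda\cdot(f_{\dot x\dot x}\ddot x+f_{\dot xx}\dot x+f_{\dot xt}-f_x)=0.$$
Thus $v\in C^1$, and $v\to v_0$ in $C^1$ as $(\xi,z)\to(\xi_0,z_0)$.

For any $v\in C^1$ near $v_0$ and any $b$ near $b_0$, the chain rule gives $F_b=(ft_b)'+\ell f_b+\ell f_xk+f_{\dot x}k'$. Therefore
$$I_b=g_b+[ft_b]_0^1+\int(\ell f_b+\ell f_xk+f_{\dot x}k'),\tag{7.1}$$
where $k'=X_b^2-X_b^1-\dot x\,\ell_b-v't_b/\ell$. If the end times are constants, then $t_b=0$ and (7.1) holds for continuous $v$.

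The right side of (7.1) does not contain $f_t$. It has a $b$-derivative which is continuous in $b$, $z$, $v$ and, where it occurs, $v'$. This proves the assertion about $I_{bb}$. Moreover (2.1) gives $\lambda\cdot(\ell f_xk+f_{\dot x}k')=(\lambda\cdot f_{\dot x}k)'$. So by (7.1) the equation $\lambda\cdot I_b=0$ is the remaining part of (2.2), and the lemma is proved.

*Proof of Lemma 4.4.* Take $k$ along $\xi_0$; it is of class $C^1$. We return to the full vectors $b$ and $X^2$ of §2. Send $(\beta,\eta)$ to $\gamma=(\hat\beta,\zeta')$, where $\zeta(s)=\eta(t)-k(s)\hat\beta$. The end conditions on $\eta$ say that $\zeta(0)=0$ and $\zeta(1)=(0,\dots,0,\beta^{R+1},\dots,\beta^r)$. So the map is an isomorphism onto $\mathfrak B$. By continuity it suffices to compare the two forms when $\eta\in C^1$.

If the end times vary, continue $x_0$ as a $C^2$ function and $\eta$ as a $C^1$ function. Consider the arcs
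$$b_0+\theta\beta,\quad x_0+h,\quad z_0,\qquad h=\theta\eta+a_\theta,$$
where $a_\theta=O(\theta^2)$ is the affine function of $t$ which restores the end conditions. Their coordinates are $\xi_0+\theta\gamma+o(\theta)$ in $\mathfrak C$. By (4.4), the increment of $G_y$ is $\frac12\theta^2Q_y(\gamma)+o(\theta^2)$.

On the other hand, expand the integrand about $x_0$ and integrate $\varphi_xh+\varphi_{\dot x}\dot h$ by parts. The Euler expression vanishes on the original interval, and is $o(1)$ on the added pieces, whose length is $O(\theta)$. Hence
$$\lambda_0\cdot I=\lambda_0\cdot g+\int_{T^1}^{T^2}(\varphi+\theta\varphi_b\beta+\theta^2\omega)\,dt+\big[\varphi_{\dot x}(T^j)\big(X^j-x_0(T^j)\big)\big]_{j=1}^{j=2}+o(\theta^2).$$
Here $\varphi$ and its derivatives are taken along $x_0$, and $g,T^j,X^j$ at $b_0+\theta\beta$.

Now expand in $\theta$, using $d\varphi_{\dot x}/dt=\varphi_x$ at the ends. The linear term vanishes by (2.2), and the two terms in $\ddot x_0$ cancel. The quadratic term is $\frac12\theta^2\{G_y''-G_{II}(dI,dI)\}$. Taylor's theorem for $G$ adds $\frac12\theta^2G_{II}(dI,dI)$. Therefore $G_y''(\beta,\eta)=Q_y(\gamma)$, as required.
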